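\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\DR}{\widehat{p}_{\mathrm{DR}}}
\newcommand{\DM}{\widehat{p}_{\mathrm{DM}}}
\newcommand{\IS}{\widehat{p}_{\mathrm{IS}}}
\newcommand{\eps}{\varepsilon}

\title{Triply Robust Alignment for Large Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider learning a policy from $n$ pairwise comparisons when the policy that generated the responses is unknown. For a policy class of complexity $v$, doubly robust preference optimization (DRPO; Xu et al., 2025) has a suboptimality gap of order $\sqrt{v/n}$ plus the product of two model errors. We remove the product under the same assumptions. A tournament among policies attains the minimax rate $\sqrt{v/n}$ without either model, and attains $v\log n/n$ under a reward margin. When those assumptions fail, we determine the minimax rate as a function of all three sources of misspecification. We also give one algorithm that is consistent whenever the reference policy, the preference model, \emph{or} the policy class is correctly specified, and we identify the cost of this third guarantee.
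\end{abstract}

\section{Introduction}

Large language models are commonly aligned by reinforcement learning from human feedback (RLHF) \cite{ouyang,dpo,ipo}. The learner sees prompts, pairs of responses and a judgment of which response is better. It must then select a policy whose own responses were never judged. Three components of this procedure can be misspecified.

\begin{enumerate}[leftmargin=*]
\item \textbf{The reference policy.} The logged responses often come from models that the learner cannot query, so their distribution must be estimated. We call the error $\delta_\mu$.
\item \textbf{The preference model.} A fitted reward or preference model only approximates the annotators. We call the error $\delta_g$.
\item \textbf{The policy class.} A prompt may have no clearly best response, or no policy in the class may produce it. We measure this failure by a number $\alpha$.
\end{enumerate}

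Xu et al.\ \cite{xu} address the first two with DRPO, whose guarantees depend on the two errors through their product. Their comparison with proximal policy optimization (PPO) and direct preference optimization (DPO) \cite[Theorem 7]{xu} assumes the Bradley--Terry (BT) model and a class that contains the optimal policy. We show that in this setting neither model is needed (Table~\ref{tab:rates}). Our contributions are the following.

\begin{itemize}[leftmargin=*]
\item We obtain a suboptimality gap with \emph{no model error term}, together with fast rates under margin conditions (Theorem~\ref{thm:sub}, Corollary~\ref{cor:fast}). The basic bound is sharp in $n$, $v$ and the coverage constant. DRPO itself provably incurs the product, so a new algorithm is necessary (Theorem~\ref{thm:lower}(a),(d)).
\item Without the BT model or realizability, we sharpen the term $\delta_\mu\delta_g$ in \cite[Theorem 5]{xu} to $\min\{\alpha,\delta_\mu\delta_g\}$, given the order of the product. This rate is \emph{minimax optimal} (Theorems~\ref{thm:gap} and~\ref{thm:lower}(b)).
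\item We give an algorithm that knows none of the three errors and is \emph{triply robust}: one correct component out of three suffices (Theorem~\ref{thm:triple}, Corollary~\ref{cor:triple}). Outside the realizable case it can be slower than DRPO. For fixed $v$, this loss is unavoidable (Theorem~\ref{thm:lower}(c)).
\end{itemize}

\begin{table}[h]
\centering\small
\caption{Suboptimality gaps under the BT model, coverage and realizability. The first three rows are from \cite[Theorem 7]{xu} with tuned regularization. The DPO bound needs further conditions and a two-sided version of $\delta_\mu$.}\label{tab:rates}
\begin{tabular}{lll}
\toprule
Algorithm & Sampling error & Model error\\
\midrule
PPO & $\sqrt{v/n}$ & $\|\widehat r-r^*\|$\\
DPO, with a margin & $\sqrt{v/n}\,\log n$ & $\delta_\mu$\\
DRPO & $\sqrt{v/n}$ & $\delta_\mu\|\widehat r-r^*\|$\\
\midrule
This paper & $\sqrt{v/n}$ & none\\
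This paper, with a margin & $v\log n/n$ & none\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

\textbf{Reward-based RLHF.} Finite-sample analyses typically assume that the reward lies in a given class \cite{zhan}, or that it can be recovered from a policy in the class and a known reference policy \cite{chipo}. Kallus \cite{spo} allows an unknown link function, with an index that still involves the reference policy. Some of these results need less coverage than ours. On the other hand, we place no complexity restriction on the reward and do not know the reference policy.

\textbf{Preference-based RLHF.} We use the total preference criterion of \cite{ipo,xu}. Min--max selection among policies appears in contextual dueling bandits \cite{dudik} and Nash learning \cite{munos}, and selection by pairwise tests has a long history in statistics; see \cite{baraud}. Our notion of a dominant response relaxes the transitivity and triangle conditions of Yue et al.\ \cite{yue}. Our tournament does not estimate the true payoffs between policies. It uses payoffs distorted by unknown weights, which preserve the winner.

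\textbf{Doubly robust methods.} The closest work is \cite{xu}; see \cite{survey} for a recent survey. Products of model errors also appear in observational policy learning \cite{athey} and in the orthogonal equilibrium learner of Ma et al.\ \cite{ma}. They are known to be optimal for estimating several functionals from black-box models \cite{bkw,jin}. Our lower bounds adopt that framework and the mixture technique of \cite{robins}.

The nearest precedent for our upper bound is Kallus's observation \cite{retarget} that reweighting contexts does not change the optimum of a well-specified policy class. He uses it to reduce variance, with estimated propensities. We let the sampling of response pairs supply the weights, so that they need not be estimated. With two responses and deterministic policies, our tournament reduces to Manski's maximum score estimator \cite{manski}. The fast rates follow the margin argument of \cite{mammen}.

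\section{Preliminaries: Data, Modeling and the DRPO Baseline}

\textbf{Data generating process.} Prompts lie in a countable set, from which we discard those of probability zero. Responses lie in a finite set. We observe $n$ independent copies of $(X,Y,Y',Z)$. Given $X$, the responses $Y,Y'$ are independent draws from an unknown reference policy $\mu(\cdot|X)$, written $\pi_{\mathrm{ref}}$ in \cite{xu}. The label $Z\in\{0,1\}$ has conditional mean $g^*(X,Y,Y')$. We usually suppress the prompt argument, and $\E_n$ denotes the sample average. Every preference function $g$ takes values in $[0,1]$ and satisfies $g(y,y')+g(y',y)=1$.

For a policy class $\Pi$, the total preference and the performance gap are
\[
p^*(\pi)=\E\sum_{y,y'}\pi(y)\mu(y')g^*(y,y'),\qquad \Gap(\pi)=\sup_{\pi'\in\Pi}p^*(\pi')-p^*(\pi).
\]

\textbf{BT model.} A preference function has \emph{BT form} if $g(y,y')=\sigma(r(y)-r(y'))$ for some reward $r$, where $\sigma$ is the logistic function. If $g^*$ has this form with reward $r^*$, put $J(\pi)=\E\sum_y\pi(y)r^*(y)$. The suboptimality gap of $\pi$ is $J(\pi^*)-J(\pi)$, where $\pi^*$ maximizes $J$ over all policies.

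Let $g$ have BT form and let $\Delta=r(y)-r(y')\ge0$. Since $\sigma'$ is symmetric and unimodal, every $y''$ satisfies
\begin{equation}\label{eq:bt}
0\le g(y,y'')-g(y',y'')\le\sigma(\Delta/2)-\sigma(-\Delta/2)\le\tanh(\Delta/2)=2g(y,y')-1 .
\end{equation}

\textbf{DRPO.} Let $\hmu$ and $\hg$ be a reference policy and a preference function fixed independently of the data. Their errors are
\[
\delta_\mu^2=\E\Big[\frac{\hmu(Y)}{\mu(Y)}-1\Big]^2,\qquad \delta_g^2=\E\big[(\hg-g^*)(Y,Y')\big]^2 .
\]
Write $w_\pi=\pi/\mu$ and $\hw_\pi=\pi/\hmu$, with $0/0=0$. The direct, importance sampling and doubly robust estimators of \cite{xu} are
\begin{align*}
\DM(\pi)&=\tfrac12\E_n\textstyle\sum_y\pi(y)\{\hg(y,Y)+\hg(y,Y')\},\\
\IS(\pi)&=\tfrac12\E_n\{\hw_\pi(Y)Z+\hw_\pi(Y')(1-Z)\},\\
\DR(\pi)&=\DM(\pi)+\tfrac12\E_n\big[\{\hw_\pi(Y)-\hw_\pi(Y')\}\{Z-\hg(Y,Y')\}\big].
\end{align*}
DRPO maximizes $\DR(\pi)-\beta\,\E_n\mathrm{KL}(\pi\|\hmu)$ over $\Pi$. Its bounds are smallest at $\beta=0$, and we omit the penalty from our algorithms. As in \cite{xu}, we assume that the empirical optima are attained.

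\section{Triply Robust Preference Optimization}

\textbf{The tournament.} Let $F$ be a known envelope of $\Pi$, by default $F(y|x)=\sup_{\pi\in\Pi}\pi(y|x)$. Put $u_\pi=\pi/F\in[0,1]$. Define the score of $\pi$ against $\pi'$ and the worst defeat of $\pi$ by
\[
T_n(\pi,\pi')=\E_n\big[\{u_\pi(Y)u_{\pi'}(Y')-u_\pi(Y')u_{\pi'}(Y)\}(Z-\tfrac12)\big],\qquad
L_n(\pi)=\sup_{\pi'\in\Pi}T_n(\pi',\pi).
\]
Neither quantity involves $\hmu$ or $\hg$.

\begin{lemma}\label{lem:mean}
The score is antisymmetric in $(\pi,\pi')$, and its mean is
\[
T(\pi,\pi')=\E\big[u_\pi(Y)u_{\pi'}(Y')\{2g^*(Y,Y')-1\}\big]
=\E\sum_{y,y':\,F(y)F(y')>0}\pi(y)\pi'(y')\frac{\mu(y)\mu(y')}{F(y)F(y')}\{2g^*(y,y')-1\}.
\]
\end{lemma}

To see this, replace $Z$ by its conditional mean and exchange $Y$ and $Y'$ in the second product. The unknown $\mu$ enters only through a nonnegative weight. If $\pi$ is optimal under the BT model, every summand is nonnegative. The weight then changes the size of its advantage but cannot reverse it.

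\textbf{Preference optimization.} For a slack $\tau\in[0,\infty]$, we shortlist policies by $\DR$ and let the tournament decide:
\begin{equation}\label{eq:alg}
\Pi_\tau=\Big\{\pi\in\Pi:\DR(\pi)\ge\sup_{\pi'\in\Pi}\DR(\pi')-\tau\Big\},\qquad \hpi_\tau\in\arg\min_{\pi\in\Pi_\tau}L_n(\pi).
\end{equation}
Thus $\hpi_0$ is DRPO and $\hpi_\infty$ is the pure tournament.

\textbf{Choosing the slack.} We use one diagnostic for each model:
\begin{align*}
D_n(\pi)&=\E_n\big[\{\hw_\pi(Y)-1\}\{\hw_\pi(Y')-1\}\big],\\
G_n(\pi,\pi')&=\E_n\big[u_\pi(Y)u_{\pi'}(Y')\,\mathbb I\{\hg(Y,Y')>\tfrac12\}\{\hg(Y,Y')-Z\}\big].
\end{align*}
Correct importance weights average to one at each prompt. Because each prompt has two independent responses, $D_n$ is unbiased for the mean squared violation of this identity, even if no prompt repeats. This is the double sampling device of \cite{baird}. The statistic $G_n$ checks whether the wins predicted by $\hg$ occur. With $C$ and $\eps$ as defined in Section~\ref{sec:theory}, set
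\begin{align*}
\tau_\mu&=2\sup_\pi|\DR(\pi)-\IS(\pi)|+2\Big(\sup_\pi D_n(\pi)+C^2\eps\Big)_+^{1/2}+2C\eps,\\
\tau_g&=2\sup_\pi|\DR(\pi)-\DM(\pi)|+2C^2\sup_{\pi,\pi'}G_n(\pi,\pi')_++4C^2\eps .
\end{align*}
The triply robust policy is $\hpi_{\mathrm{TR}}=\hpi_\tau$ with $\tau=\min\{\tau_\mu,\tau_g\}$. It can depart substantially from DRPO's objective only when the data contradict both models.

\section{Theoretical Analysis}\label{sec:theory}

We treat a correct policy class first, then an arbitrary one, and then the case where the learner does not know which component is correct. Lower bounds close the section. Throughout, $K$ and $c$ denote positive universal constants whose values may change.

\begin{assumption}[Coverage]\label{as:cov}
$F\le C\mu$ and $F\le C\hmu$ for some $C\ge1$.
\end{assumption}

\begin{assumption}[Model complexity]\label{as:vc}
There are $A\ge e$ and $v\ge1$ such that the covering numbers satisfy $N(\Pi,L_2(Q),\eta\|F\|_{L_2(Q)})\le(A/\eta)^v$ for all $\eta\in(0,1]$ and all finitely supported laws $Q$ on prompt--response pairs.
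\end{assumption}

For the default envelope, Assumption~\ref{as:cov} is the coverage condition of \cite[Theorems 5 and 7]{xu}. Assumption~\ref{as:vc} is their VC-type condition, with the envelope made explicit. Finite classes and VC-subgraph classes satisfy it.

Call a response $y^\circ$ \emph{dominant} for $g$ at a given prompt if
\begin{equation}\label{eq:dom}
0\le g(y^\circ,y')-g(y,y')\le 2g(y^\circ,y)-1\qquad\text{for all }y,y'.
\end{equation}

\begin{assumption}[Realizability]\label{as:real}
Some $\pi^*\in\Pi$ is supported, at every prompt, on responses that are dominant for $g^*$.
\end{assumption}

By \eqref{eq:bt}, the dominant responses of a BT model are its reward maximizers. Hence Assumption~\ref{as:real} follows from the BT and realizability assumptions of \cite{xu}. It is weaker, since it permits cycles among the other responses.

Fix $t\ge1$ and put
\[
\eps=K_0\sqrt{\frac{v\log A+t}{n}},\qquad \zeta=\frac{v\log(An)+t}{n},
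\]
where $K_0$ is the universal constant of Lemma~\ref{lem:dev}.

\medskip\noindent\textbf{Regret with a correct policy class.} Under the BT model, let $m(x)$ be the difference between the two largest rewards at $x$, so that $m(x)=0$ in case of a tie.

\begin{theorem}[Suboptimality gap]\label{thm:sub}
Under Assumptions~\ref{as:cov}--\ref{as:real}, $\Gap(\hpi_\infty)\le2C^2\eps$ with probability at least $1-e^{-t}$. Suppose also that the BT model holds and that rewards at any one prompt differ by at most $R$. Then each of the following holds with probability at least $1-e^{-t}$:
\begin{align}
J(\pi^*)-J(\hpi_\infty)&\le 2C^2(R+2)\,\eps,\label{eq:slow}\\
J(\pi^*)-J(\hpi_\infty)&\le KC^2(R+2)\inf_{0<z\le1}\Big\{\frac\zeta z+\sqrt{\zeta\,\PP(m(X)<z)}\Big\}.\label{eq:fast}
\end{align}
The condition $F\le C\hmu$ is not needed.
\end{theorem}

Bound \eqref{eq:slow} is the rate of \cite[Theorem 7]{xu} without the term $\delta_\mu\|\widehat r-r^*\|$. For example, if both models converge at rate $n^{-1/10}$, the guarantee improves from $n^{-1/5}$ to $n^{-1/2}$. It remains $n^{-1/2}$ if neither converges. The policy $\hpi_\infty$ has no tuning parameter, so integrating over $t$ gives the same rates in expectation.

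\begin{corollary}[Fast rates]\label{cor:fast}
In the BT setting of Theorem~\ref{thm:sub}, the following holds with probability at least $1-e^{-t}$. If $\PP(m(X)<z)=O(z^\kappa)$ for some $\kappa>0$, the suboptimality gap is $O(\zeta^{(1+\kappa)/(2+\kappa)})$. If $m(X)\ge\bar c>0$, it is $O(\zeta)$.
\end{corollary}

The last condition is the margin that \cite{xu} assume for DPO.

\medskip\noindent\textbf{Regret with an arbitrary policy class.} Let $\mathcal G$ be the set of preference functions with a dominant response $y^\circ$ at every prompt. For $g^\circ\in\mathcal G$, put $\ell^\circ(y)=2g^\circ(y^\circ,y)-1\in[0,1]$. By \eqref{eq:dom}, all dominant responses have the same row $g^\circ(y^\circ,\cdot)$. So $\ell^\circ$ is well defined and vanishes on them. Define
\[
a(g^\circ,\pi^\circ)=\E|(g^*-g^\circ)(Y,Y')|+\E[u_{\pi^\circ}(Y)\ell^\circ(Y)],\qquad
\alpha=\inf_{g^\circ\in\mathcal G,\ \pi^\circ\in\Pi}a(g^\circ,\pi^\circ).
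\]
Taking $g^\circ\equiv\frac12$ shows $\alpha\le\frac12$, and Assumption~\ref{as:real} gives $\alpha=0$. For an interpretation, suppose the BT model holds and $\Pi$ is deterministic or contains $\mu$. Then $\mu u_\pi\le\pi$, and $\alpha$ is at most half the smallest suboptimality gap in $\Pi$.

\begin{theorem}[Performance gap]\label{thm:gap}
Under Assumptions~\ref{as:cov} and~\ref{as:vc}, with probability at least $1-e^{-t}$,
\[
\Gap(\hpi_0)\le2C\eps+2C\delta_\mu\delta_g,\qquad \Gap(\hpi_\infty)\le2C^2\eps+5C^2\alpha .
\]
On the same event, for any $\bar\delta\ge\delta_\mu\delta_g$, the slack $\tau=2C\eps+3C\bar\delta$ gives
\[
\Gap(\hpi_\tau)\le4C^2\eps+5C^2\min\{\alpha,\bar\delta\}.
\]
\end{theorem}

The first inequality is the high-probability form of \cite[Theorem 5]{xu}. The last requires an upper bound on the product, but no knowledge of $\alpha$. The next result requires neither.

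\begin{theorem}[Adaptive performance gap]\label{thm:triple}
Suppose Assumptions~\ref{as:cov} and~\ref{as:vc} hold and the fitted model $\hg$ has BT form. With probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:triple}
\Gap(\hpi_{\mathrm{TR}})\le12C^2\eps+6C^2\min\{\delta_g,\ \delta_\mu+\sqrt\eps\}.
\end{equation}
If Assumption~\ref{as:real} holds, then on the same event $\hpi_{\mathrm{TR}}$ satisfies every bound that Theorem~\ref{thm:sub} gives for $\hpi_\infty$.
\end{theorem}

The BT requirement here concerns the fitted model only. The true preferences may be arbitrary.

\begin{corollary}[Triply robust optimization]\label{cor:triple}
In the setting of Theorem~\ref{thm:triple}, fix $C$, $A$ and $v$ and take $t=1+\log n$. Then $\Gap(\hpi_{\mathrm{TR}})\to0$ in probability, uniformly over all instances in which at least one of the following holds: $\hmu=\mu$, $\hg=g^*$, or Assumption~\ref{as:real}.
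\end{corollary}

\noindent\textbf{Optimality.} Given $\Pi,\hmu,\hg$ and $C$, consider the data laws that satisfy Assumption~\ref{as:cov}. Let $\mathcal R$ consist of those that satisfy Assumption~\ref{as:real} and the BT model with $R=3$. Let $\mathcal P(\bar\alpha,d_\mu,d_g)$ consist of those with $\alpha\le\bar\alpha$, $\delta_\mu\le d_\mu$ and $\delta_g\le d_g$. An algorithm is any possibly randomized map from the data to $\Pi$. It may depend on all of these parameters.

\begin{theorem}[Lower bounds]\label{thm:lower}
For all integers $n,v\ge1$, there are a class $\Pi$ satisfying Assumption~\ref{as:vc} with $A=e$, a policy $\hmu$ and a BT model $\hg$ with the following properties. Let $C\ge6$, let $\bar\alpha,d_\mu,d_g\in[0,1]$, and let $\hpi$ be any algorithm.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\sup_{\mathcal R}\E[J(\pi^*)-J(\hpi)]\ge c\min\{1,C^2\sqrt{v/n}\}$.
\item If $d_g\ge\sqrt{v/n}$, then $\sup_{\mathcal P(\bar\alpha,d_\mu,d_g)}\E\,\Gap(\hpi)\ge c\big(\sqrt{v/n}+\min\{\bar\alpha,d_\mu d_g\}\big)$.
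\item Under some law in $\mathcal R\cup\mathcal P(1,d_\mu,d_g)$, we have $\Gap(\hpi)\ge c\min\{d_g,d_\mu+n^{-1/4}\}$ with probability at least $1/3$.
\item If $d_\mu d_g\ge K\sqrt{v/n}$, then under some law in $\mathcal R\cap\mathcal P(0,d_\mu,d_g)$ with $\|\widehat r-r^*\|_\infty\le Kd_g$, DRPO has expected suboptimality gap at least $c\,d_\mu d_g$ for every $\beta\ge0$.
\end{enumerate}
\end{theorem}

Part (a) shows that \eqref{eq:slow} is sharp for bounded $R$. In particular, although DRPO's bound is linear in $C$, a guarantee free of model errors must carry $C^2$. Part (d) shows that no better analysis of DRPO could give Theorem~\ref{thm:sub}.

For fixed $C$ and $A$, part (b) and the first display of Theorem~\ref{thm:gap} identify the minimax performance gap as
\[
\sqrt{v/n}+\min\{\bar\alpha,\ d_\mu d_g\}\qquad\text{whenever } d_g\ge\sqrt{v/n}.
\]

Part (c) describes the cost of not knowing which component is correct. Fix $v$ and $C$, and consider any algorithm with expected gap $O(n^{-1/2})$ on $\mathcal R$. It must incur the second term of \eqref{eq:triple} whenever that term is much larger than $n^{-1/2}$. This includes the rate $n^{-1/4}$ when only $\hmu$ is correct. Taking $d_\mu=d_g$ to be a small constant also shows that no algorithm can keep DRPO's product bound on all instances while being uniformly consistent on $\mathcal R$.

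\section{Discussion}

Paired responses make a correct policy class a substitute for correct reference and preference models. Under realizability, the product of model errors can be removed entirely. Without it, the product matters only up to the level $\alpha$.

These results are statistical. We report no experiments and do not analyze the cost of solving the min--max problem \eqref{eq:alg}. Like \cite{xu}, we require coverage of the whole class. The policy $\hpi_{\mathrm{TR}}$ uses upper bounds on $C$, $A$ and $v$, and we have not determined the best dependence on $v$ of the term $\sqrt\eps$ in \eqref{eq:triple}.

\appendix
\section{Technical Proofs}

The sample space is countable, so all suprema below are measurable. Assumption~\ref{as:cov} gives, for every $\pi\in\Pi$,
\[
0\le w_\pi,\hw_\pi\le C,\qquad \mu u_\pi\ge\pi/C .
\]

\subsection{Auxiliary lemmas}

\begin{lemma}[Uniform deviations]\label{lem:dev}
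Under Assumptions~\ref{as:cov} and~\ref{as:vc}, there is a universal $K_0$ such that the following event $\mathcal E$ has probability at least $1-e^{-t}$. Each of
\[
T_n,\quad G_n,\quad \DM/C,\quad \IS/C,\quad \DR/C,\quad D_n/C^2
\]
is within $\eps$ of its mean, uniformly over its arguments in $\Pi$. The claim for $T_n$ uses only Assumption~\ref{as:vc}.
\end{lemma}

\begin{proof}
Let $Q$ be finitely supported. If $Q(F>0)=0$, every $u_\pi$ vanishes $Q$-almost surely. Otherwise let $Q'$ be proportional to $Q\,\mathbb I\{F>0\}/F^2$. Then
\[
\|u_\pi-u_{\tilde\pi}\|_{L_2(Q)}\le\|\pi-\tilde\pi\|_{L_2(Q')}/\|F\|_{L_2(Q')}.
\]
Hence $\{u_\pi\}$ has $\eta$-covering number at most $(A/\eta)^v$ in $L_2(Q)$.

The summands of all six statistics are bounded by $2$. Note that $\hw_\pi/C=u_\pi F/(C\hmu)$ and $F/(C\hmu)\le1$. Apart from the direct term, each summand is therefore a $K$-Lipschitz function of the values of $u_\pi$ and $u_{\pi'}$ at $Y$ and $Y'$. For the direct term,
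\[
C^{-1}\Big|\sum_y(\pi-\tilde\pi)(y)\,\hg(y,Y)\Big|\le\Big(\sum_y\hmu(y)(u_\pi-u_{\tilde\pi})^2(y)\Big)^{1/2}.
\]
Given a finitely supported law of data tuples, let $Q$ be the average of the induced laws of $(X,Y)$, $(X,Y')$ and $(X,y)$ with $y\sim\hmu(\cdot|X)$. Covering $\{u_\pi\}$ in $L_2(Q)$ shows that each class of summands has uniform covering numbers at most $(KA/\eta)^{2v}$.

For a class bounded by $2$, the expected uniform deviation is at most $Kn^{-1/2}$ times its uniform entropy integral \cite[Theorem 2.14.1]{vw}. Here this is at most $K\sqrt{v\log A/n}$. The bounded differences inequality and a union bound over the six classes finish the proof.
\end{proof}

\begin{lemma}[The shortlist]\label{lem:dr}
On $\mathcal E$, for every $\tau\ge0$ and $\pi\in\Pi_\tau$,
\[
\Gap(\pi)\le\tau+2C\eps+2C\min\{1,\delta_\mu\}\delta_g .
\]
Conversely, $\pi\in\Pi_\tau$ whenever $\tau\ge\Gap(\pi)+2C\eps+2C\delta_\mu\delta_g$.
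\end{lemma}

\begin{proof}
We repeat the bias calculation of \cite{xu}. Evaluate preference functions at $(Y,Y')$. Exchangeability of the two responses gives $p^*(\pi)=\E[w_\pi(Y)g^*]$ and
\begin{equation}\label{eq:means}
\E\DM(\pi)=\E[w_\pi(Y)\hg],\quad \E\IS(\pi)=\E[\hw_\pi(Y)g^*],\quad \E(\DR-\DM)(\pi)=\E[\hw_\pi(Y)(g^*-\hg)].
\end{equation}
Thus $\E\DR(\pi)-p^*(\pi)=\E[(\hw_\pi-w_\pi)(Y)(g^*-\hg)]$. On the support of $\mu$ we have $w_\pi-\hw_\pi=\hw_\pi(\hmu/\mu-1)$, so
\begin{equation}\label{eq:w}
|\hw_\pi-w_\pi|\le C\min\{1,|\hmu/\mu-1|\}.
\end{equation}
By Cauchy--Schwarz, $|\DR(\pi)-p^*(\pi)|\le C\eps+C\min\{1,\delta_\mu\}\delta_g$ for all $\pi$ on $\mathcal E$. Both claims follow.
\end{proof}

\begin{lemma}[The tournament]\label{lem:tour}
Let $g^\circ\in\mathcal G$, $\pi^\circ\in\Pi$ and $a=a(g^\circ,\pi^\circ)$. Put $\Lambda(\pi)=\E\sum_y\pi(y)\ell^\circ(y)$. For all $\pi\in\Pi$:
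\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\Gap(\pi)\le\Lambda(\pi)+Ca$, and $\Gap(\pi^\circ)\le Ca$;
\item $T(\pi^\circ,\pi)\ge C^{-2}\Lambda(\pi)-2a$;
\item on $\mathcal E$, if $L_n(\pi)\le L_n(\pi^\circ)$, then $\Lambda(\pi)\le C^2(2\eps+4a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $a=a_1+a_2$ for the two terms in its definition.

(i) Let $b^\circ(y)=\sum_{y'}\mu(y')g^\circ(y,y')$. By \eqref{eq:dom}, $0\le b^\circ(y^\circ)-b^\circ(y)\le\ell^\circ(y)$. For any $\pi'\in\Pi$,
\[
p^*(\pi')-p^*(\pi)=\E\sum_y(\pi'-\pi)(y)b^\circ(y)+\E[(w_{\pi'}-w_\pi)(Y)(g^*-g^\circ)(Y,Y')]\le\Lambda(\pi)+Ca_1 .
\]
Also $\Lambda(\pi^\circ)\le Ca_2$, because $\pi^\circ\le C\mu u_{\pi^\circ}$.

(ii) The right inequality in \eqref{eq:dom} gives $2g^\circ(y,y')-1\ge\ell^\circ(y')-2\ell^\circ(y)$. By Lemma~\ref{lem:mean} and $0\le u_\pi,u_{\pi^\circ}\le1$,
\[
T(\pi^\circ,\pi)\ge\E[u_{\pi^\circ}(Y)u_\pi(Y')\ell^\circ(Y')]-2a_2-2a_1 .
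\]
The expectation is at least $C^{-2}\E\sum_{y,y'}\pi^\circ(y)\pi(y')\ell^\circ(y')=C^{-2}\Lambda(\pi)$.

(iii) By antisymmetry and (ii), $L_n(\pi^\circ)=\sup_{\pi'}\{-T_n(\pi^\circ,\pi')\}\le\eps+2a$. Therefore
\[
C^{-2}\Lambda(\pi)-2a\le T(\pi^\circ,\pi)\le\eps+L_n(\pi)\le2\eps+2a.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:sub} and Corollary~\ref{cor:fast}}\label{sec:proofsub}

We prove the bounds for every $\hpi\in\Pi$ with $L_n(\hpi)\le L_n(\pi^*)$. Apply Lemma~\ref{lem:tour} with $g^\circ=g^*$ and $\pi^\circ=\pi^*$, so that $a=0$. On $\mathcal E$ this gives $\Gap(\hpi)\le\Lambda(\hpi)\le2C^2\eps$. Only the part of $\mathcal E$ that concerns $T_n$ is used.

Under the BT model, $\ell^\circ(y)=\tanh(\Delta/2)$ with $\Delta=\max r^*-r^*(y)\in[0,R]$. Since $e^\Delta\ge1+\Delta$, we have $\tanh(\Delta/2)\ge\Delta/(2+\Delta)$. Hence, for all $\pi\in\Pi$,
\begin{equation}\label{eq:JT}
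J(\pi^*)-J(\pi)\le(R+2)\Lambda(\pi)\le C^2(R+2)\,T(\pi^*,\pi).
\end{equation}
The first inequality proves \eqref{eq:slow}.

For \eqref{eq:fast}, let $f_\pi$ be the summand of $T_n(\pi^*,\pi)$. Then $|f_\pi|\le\frac12$, and $\E[f_\pi|X]\ge0$ by the calculation in Lemma~\ref{lem:mean}. Fix $z\in(0,1]$ and a prompt with $m(x)\ge z$. There $\pi^*$ is the point mass at the unique maximizer $y^*$, and $f_\pi$ vanishes unless exactly one response equals $y^*$. Put $S=\mu(y^*)u_{\pi^*}(y^*)\sum_{y\ne y^*}\mu(y)u_\pi(y)$. Then
\[
\E[f_\pi^2|X=x]\le S/2,\qquad \E[f_\pi|X=x]\ge S\tanh(z/2)\ge Sz/3 .
\]
Consequently
\begin{equation}\label{eq:var}
\E f_\pi^2\le 2\,\E f_\pi/z+\PP(m(X)<z).
\end{equation}

We use the following consequence of \cite[Corollary 5.1]{cck} and Bousquet's inequality \cite{bousquet}. Consider a class bounded by $1$, with uniform covering numbers at most $(KA/\eta)^{2v}$ and second moments at most $s^2\in[1/n,1]$. With probability at least $1-e^{-t}$, it satisfies $\sup_f|\E_nf-\E f|\le K(s\sqrt\zeta+\zeta)$.

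Apply this to $\{f_\pi:\E f_\pi^2\le s^2\}$ for $s^2=\min\{1,2^k/n\}$ and $0\le k\le\lceil\log_2n\rceil$. The union bound adds at most $\log(2+\log_2n)$ to $t$, which changes $\zeta$ by a constant factor. So, with probability at least $1-e^{-t}$, for all $\pi$ and $z$,
\[
|\E_nf_\pi-\E f_\pi|\le K\Big(\sqrt{\zeta\,\E f_\pi^2}+\zeta\Big)\le\tfrac12\E f_\pi+\omega_z,\qquad
\omega_z=K\Big\{\frac\zeta z+\sqrt{\zeta\,\PP(m(X)<z)}\Big\}.
\]
The second step uses \eqref{eq:var} and the arithmetic--geometric mean inequality.

Thus $T_n(\pi^*,\pi)\ge T(\pi^*,\pi)/2-\omega_z\ge-\omega_z$ for all $\pi$, which gives $L_n(\pi^*)\le\omega_z$. It follows that
\[
T(\pi^*,\hpi)/2-\omega_z\le L_n(\hpi)\le\omega_z .
\]
Now \eqref{eq:JT} yields \eqref{eq:fast}.

The corollary is trivial if $\zeta>1$. Otherwise take $z=\zeta^{1/(2+\kappa)}$ or $z=\min\{1,\bar c\}$, respectively. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

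Work on $\mathcal E$. The bound for $\hpi_0$ follows from Lemma~\ref{lem:dr}. If $\pi^\circ\in\Pi_\tau$, then $L_n(\hpi_\tau)\le L_n(\pi^\circ)$, and Lemma~\ref{lem:tour}(i),(iii) give
\begin{equation}\label{eq:oracle}
\Gap(\hpi_\tau)\le2C^2\eps+5C^2a(g^\circ,\pi^\circ).
\end{equation}
For $\tau=\infty$, take the infimum over all pairs $(g^\circ,\pi^\circ)$.

Now let $\tau=2C\eps+3C\bar\delta$. Lemma~\ref{lem:dr} gives $\Gap(\hpi_\tau)\le4C\eps+5C\bar\delta$, which suffices if $\bar\delta\le\alpha$. Suppose $\alpha<\bar\delta$. Every pair with $a(g^\circ,\pi^\circ)\le\bar\delta$ has $\Gap(\pi^\circ)\le C\bar\delta$ by Lemma~\ref{lem:tour}(i). Then $\pi^\circ\in\Pi_\tau$ by Lemma~\ref{lem:dr}. Take the infimum of \eqref{eq:oracle} over these pairs. \qed

\subsection{Proofs of Theorem~\ref{thm:triple} and Corollary~\ref{cor:triple}}

Work on $\mathcal E$. Let $\rho_\pi(x)=\E[\hw_\pi(Y)|X=x]$. The responses are conditionally independent and $\E[w_\pi(Y)|X]=1$. By Jensen's inequality and \eqref{eq:w},
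\begin{equation}\label{eq:D}
\E D_n(\pi)=\E\{\rho_\pi(X)-1\}^2\le C^2\delta_\mu^2 .
\end{equation}

\textbf{Step 1: an accurate model makes the slack small.} By \eqref{eq:means} and \eqref{eq:w},
\[
|\E(\DR-\IS)(\pi)|=|\E[(w_\pi-\hw_\pi)(Y)\,\hg]|\le C\delta_\mu,\qquad |\E(\DR-\DM)(\pi)|\le C\delta_g .
\]
Also $|\E G_n(\pi,\pi')|\le\delta_g$. Combining these bounds with \eqref{eq:D} and Lemma~\ref{lem:dev} gives
\[
\tau_\mu\le4C\delta_\mu+3C\sqrt\eps+6C\eps,\qquad \tau_g\le4C^2\delta_g+10C^2\eps .
\]
Since $\delta_g\le1$, we have $\min\{1,\delta_\mu\}\delta_g\le\min\{\delta_\mu,\delta_g\}$. Lemma~\ref{lem:dr} now gives \eqref{eq:triple}.

For the remaining steps, suppose Assumption~\ref{as:real} holds and fix $\pi\in\Pi$.

\textbf{Step 2: $\pi^*\in\Pi_{\tau_\mu}$.} Let $b(y)=\sum_{y'}\mu(y')g^*(y,y')$ and $b_{\max}=\max_yb(y)\in[0,1]$. By \eqref{eq:dom}, $b=b_{\max}$ on the support of $\pi^*$. Therefore
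\[
\E\IS(\pi)=\E[\hw_\pi(Y)b(Y)]\le\E[\rho_\pi b_{\max}],
\]
with equality at $\pi=\pi^*$. By Cauchy--Schwarz and the identity in \eqref{eq:D},
\[
\E\IS(\pi)-\E\IS(\pi^*)\le\E|\rho_\pi-1|+\E|\rho_{\pi^*}-1|\le2\Big(\sup_{\pi'}D_n(\pi')+C^2\eps\Big)^{1/2}.
\]
Passing from $\E\IS$ to $\IS$ costs at most $2C\eps$. Passing from $\IS$ to $\DR$ costs at most $2\sup|\DR-\IS|$. Hence $\DR(\pi)-\DR(\pi^*)\le\tau_\mu$.

\textbf{Step 3: $\pi^*\in\Pi_{\tau_g}$.} Since $\hg$ has BT form, \eqref{eq:bt} gives $\hg(y,y'')-\hg(y',y'')\le\{2\hg(y,y')-1\}_+$ for all $y,y',y''$. So
\begin{align*}
\E\DM(\pi)-\E\DM(\pi^*)&\le\E\sum_{y,y'}\pi(y)\pi^*(y')\{2\hg(y,y')-1\}_+\\
&\le2C^2\,\E\big[u_\pi(Y)u_{\pi^*}(Y')\{\hg(Y,Y')-\tfrac12\}_+\big]\\
&\le2C^2\,\E G_n(\pi,\pi^*).
\end{align*}
The last step holds because $g^*(y,y')\le\frac12$ whenever $y'$ is dominant. Replacing the means by sample values costs at most $2C\eps+2C^2\eps\le4C^2\eps$. Passing from $\DM$ to $\DR$ costs at most $2\sup|\DR-\DM|$. Hence $\DR(\pi)-\DR(\pi^*)\le\tau_g$.

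By Steps 2 and 3, $\pi^*$ is shortlisted, so $L_n(\hpi_{\mathrm{TR}})\le L_n(\pi^*)$. Section~\ref{sec:proofsub} then applies. Bound \eqref{eq:fast} uses one further event of probability at least $1-e^{-t}$. The corollary follows because $\eps\to0$ and $e^{-t}\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Common setup.} Let $M=100n^2$. The prompt $x=(j,k,l)$ is uniform on $[v]\times[M]\times\mathbb Z_4$, and we call $j$ its cell. The responses are $1,2,3$. For $\theta\in\{\pm1\}^v$, the policy $\pi_\theta$ plays $1$ in cell $j$ if $\theta_j=1$, and plays $2$ otherwise. The class $\Pi=\{\pi_\theta\}$ has $2^v$ members, so it satisfies Assumption~\ref{as:vc} with $A=e$.

Let $\hmu$ be uniform and let $\hg$ have rewards $\widehat r=(\log3,\log3,0)$. Write $h_{yy'}=2g^*(y,y')-1$. The corresponding values for $\hg$ are $\widehat h_{12}=0$ and $\widehat h_{13}=\widehat h_{23}=\frac12$. At a prompt with $\mu(3)=\frac13$, the scores $b(y)=\sum_{y'}\mu(y')g^*(y,y')$ satisfy
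\begin{equation}\label{eq:borda}
b(1)-b(2)=\frac{h_{12}}3+\frac{h_{13}-h_{23}}6 .
\end{equation}

A \emph{design} lists four types $(\mu,h)$ for each cell, with repetitions allowed. Given $U\in\mathbb Z_4^M$, assign type $l+U_k$ to the prompt $(j,k,l)$. Each type fills a quarter of its cell for every $U$. So the values of policies in $\Pi$ and the errors $\delta_\mu,\delta_g$ do not depend on $U$.

Draw $U$ uniformly. With probability at least $0.99$, the $n$ sampled indices $k$ are distinct. Given such prompts, the sampled types are independent and uniform. The resulting mixture is therefore within total variation $0.01$ of $n$ independent draws from the \emph{averaged law}, in which $X$ is uniform and
\[
\PP(Y=y,Y'=y',Z=z\mid X)=\tfrac12\,\E_{\mathrm{type}}\big[\mu(y)\mu(y')\{1+(2z-1)h_{yy'}\}\big].
\]
A lower bound for the mixture holds for at least one value of $U$.

We use Assouad's lemma \cite[Theorem 2.12]{tsybakov} in the following form. Suppose designs are indexed by $\theta$, and the output $\pi_{\theta'}$ loses at least $L/v$ for each cell with $\theta'_j\ne\theta_j$. If the mixtures for neighboring $\theta$ are within total variation $\frac12$, the maximal expected loss is at least $L/4$. By Pinsker's inequality, it suffices that the $n$-fold averaged laws have Kullback--Leibler divergence at most $\frac18$.

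\medskip\noindent\textbf{Part (a).} Let $\eta=\min\{\frac16,\frac1{60}C^2\sqrt{v/n}\}$. Cell $j$ has two \emph{light} types, both with
\begin{equation}\label{eq:light}
\mu=(C^{-1},C^{-1},1-2C^{-1}),\qquad r^*=(\log3+\theta_j\eta,\ \log3-\theta_j\eta,\ 0).
\end{equation}
For these, $h_{12}=\theta_j\tanh\eta$, $h_{13}=h_0+\theta_j\nu$ and $h_{23}=h_0-\theta_j\nu$. Here $h_0$ and $\nu\in[0,\eta/2]$ do not depend on $\theta$.

Put $q_C=C^{-1}(1-2C^{-1})$ and $\lambda=18q_C\nu\le9\eta/C\le\frac14$. The two \emph{heavy} types are indexed by $\xi=\pm1$ and have
\[
\mu=\tfrac13(1+\xi/2,\ 1-\xi/2,\ 1),\qquad h_{12}=0,\qquad h_{13}=h_{23}=\tfrac12-\theta_j\lambda\xi .
\]
These have BT form, with responses $1$ and $2$ tied for best and reward range at most $\log7$. The laws therefore lie in $\mathcal R$, with $\pi^*=\pi_\theta$. Each wrong cell costs $\eta/v$ in $J$.

The coefficient of $\theta_j$ in $\E_{\mathrm{type}}[\mu(1)\mu(3)h_{13}]$ is $\frac12(q_C\nu-\lambda/18)=0$. The same cancellation occurs for the pair $(2,3)$. So the averaged law depends on $\theta_j$ only through the labels of the pair $\{1,2\}$. Given $(Y,Y')=(1,2)$, the mean of $2Z-1$ is $\theta_jz_0$, where
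\[
z_0=\frac{C^{-2}\tanh\eta}{C^{-2}+1/12}\le\frac{12\eta}{C^2}\le\frac1{18}.
\]
The divergence between neighbors is at most
\[
\frac nv\,z_0\log\frac{1+z_0}{1-z_0}\le\frac{3nz_0^2}{v}\le\frac{432\,n\eta^2}{vC^4}\le\frac18 .
\]
Assouad's lemma gives the lower bound $\eta/4$.

\medskip\noindent\textbf{Three designs for parts (b)--(d).} Let $s\in[0,\frac12]$ and $\lambda\in[0,\frac14]$. Put $d=2s\lambda/5$ and $\gamma=d/3$. All cells are alike, and the types are $\xi=\pm1$, each listed twice. Define
\[
\mu_\xi=\tfrac13(1+s\xi,\ 1-s\xi,\ 1).
\]
This reference policy satisfies Assumption~\ref{as:cov} with $C=6$, and it has $\delta_\mu\le2s$. Let $q(\pi)$ be the fraction of cells in which $\pi$ plays $1$.

\emph{Design I} has reference policy $\mu_\xi$ and
\[
h_{12}=d,\qquad h_{23}=\tfrac12-\lambda\xi,\qquad h_{13}=\frac{h_{23}+d}{1+h_{23}d}\in[h_{23},h_{23}+d].
\]
By the addition formula for $\tanh$, this is the BT model with $r^*(3)=0$, $r^*(2)=2\operatorname{artanh}h_{23}$ and $r^*(1)=r^*(2)+2\operatorname{artanh}d$. Response $1$ is always best and $r^*(1)\le3$, so the laws lie in $\mathcal R$. They have $\alpha=0$, $\delta_g\le\lambda$ and $\|\widehat r-r^*\|_\infty\le K\lambda$. By \eqref{eq:borda},
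\[
\Gap(\pi)\ge\gamma\{1-q(\pi)\}.
\]

\emph{Design II} has the same reference policy, but its preferences do not depend on the type. They are the following weighted averages of those in Design I:
\[
\bar h_{12}=d,\qquad \bar h_{23}=\E_\xi[(1-s\xi)h_{23}]=\tfrac12+s\lambda,\qquad
\bar h_{13}=\E_\xi[(1+s\xi)h_{13}]\in[\tfrac12-s\lambda,\ \tfrac12-s\lambda+d].
\]
Designs I and II thus have the same averaged law. Yet \eqref{eq:borda} now gives $b(1)-b(2)\le d/2-s\lambda/3=-\gamma$, so
\[
\Gap(\pi)\ge\gamma\,q(\pi).
\]
Here $|g^*-\hg|\le s\lambda/2$ everywhere, so $\delta_g\le s\lambda/2$. Taking $g^\circ=\hg$ and any $\pi^\circ\in\Pi$ shows that $\alpha\le s\lambda/2$.

\emph{Design III} has the preferences of Design II and the uniform reference policy. It has $\delta_\mu=0$, $\delta_g\le s\lambda/2$ and $\Gap(\pi)\ge\gamma q(\pi)$. Its law of $Z$ given the responses agrees with the averaged law of Design I. In that averaged law, the pair $(y,y')$ has probability $(1+s^2e_ye_{y'})/9$ with $(e_1,e_2,e_3)=(1,-1,0)$. In Design III it has probability $1/9$. The $\chi^2$-divergence per observation is therefore $4s^4/9$. If $s\le n^{-1/4}/2$, the $n$-fold laws are within total variation $\sqrt{2ns^4/9}<0.12$.

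Consider the pair (I, II), or the pair (I, III) with $s\le n^{-1/4}/2$. In either case the two mixtures are within total variation $0.13$. The probability of $q(\hpi)\le\frac12$ under the first and that of $q(\hpi)>\frac12$ under the second sum to at least $0.87$. Hence, under some law from the pair,
\begin{equation}\label{eq:two}
\PP\big(\Gap(\hpi)\ge s\lambda/15\big)\ge\tfrac13 .
\end{equation}

\noindent\textbf{Part (b).} It suffices to prove the bound for each of the two terms separately. The second term vanishes if $d_\mu=0$. Otherwise take $s=d_\mu/2$ and $\lambda=\frac14\min\{d_g,\bar\alpha/d_\mu\}$. Designs I and II then lie in $\mathcal P(\bar\alpha,d_\mu,d_g)$, and $s\lambda=\frac18\min\{\bar\alpha,d_\mu d_g\}$. Apply \eqref{eq:two}.

For the first term, give every type the uniform reference policy and the rewards in \eqref{eq:light}, with $\eta=\frac18\sqrt{v/n}\le\frac18$. Then $\alpha=\delta_\mu=0$ and $\delta_g\le\eta/2\le d_g$. All preference probabilities lie in $[\frac16,\frac56]$, and flipping $\theta_j$ changes them by at most $\eta$. The divergence between neighbors is thus at most $8n\eta^2/v=\frac18$. By \eqref{eq:borda}, each wrong cell costs at least $\tanh(\eta)/(3v)$. Assouad's lemma gives $c\sqrt{v/n}$.

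\medskip\noindent\textbf{Part (c).} Take $\lambda=\frac14$. Design I lies in $\mathcal R$ for every $s$. Design II lies in $\mathcal P(1,d_\mu,d_g)$ for $s=\frac12\min\{d_\mu,d_g\}$, and Design III does so for $s=\frac12\min\{n^{-1/4},d_g\}$. The larger of these two values is at least $\frac14\min\{d_g,d_\mu+n^{-1/4}\}$. Apply \eqref{eq:two} to the corresponding pair.

\medskip\noindent\textbf{Part (d).} Use Design I with $s=d_\mu/2$ and $\lambda=d_g/4$, so that $\gamma=d_\mu d_g/60$. The KL penalty equals $\log3$ throughout $\Pi$. The direct estimator is also constant on $\Pi$, because $\hg(1,\cdot)=\hg(2,\cdot)$. By \eqref{eq:means}, $\E\DR(\pi)$ is an affine function of $q(\pi)$ with slope
\[
\frac{(1-s^2)d}3+\frac{\bar h_{13}-\bar h_{23}}6\le-\gamma .
\]
Apply Lemma~\ref{lem:dev} with $C=6$ and $t=1$. With probability at least $1-e^{-1}$, the output of DRPO satisfies $\gamma q\le12\eps$. If $d_\mu d_g\ge K\sqrt{v/n}$ with $K$ large enough, this forces $q\le\frac12$. The suboptimality gap is then
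\[
2(1-q)\operatorname{artanh}d\ \ge\ d\ =\ d_\mu d_g/20 ,
\]
which proves the claim. \qed

\end{document}
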